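# Locally Private Mean Estimation on Riemannian Manifolds: When Is Interaction Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy, the mean of bounded vectors can be estimated at the optimal rate in one round of communication. We study the Fréchet mean of data in a ball of radius $R$ on a nonpositively curved manifold. On hyperbolic space we determine, up to absolute constants, how many clients are needed with unrestricted interaction and with one round. Both numbers are polynomial in $R$. On $3\times3$ positive definite matrices, any $k$-round protocol needs $e^{\Omega(R/k)}/k$ clients, and the order of the exponent is tight. Thus $\Theta(R/\log R)$ rounds are necessary and sufficient for a polynomial number of clients. We also classify the nonpositively curved symmetric spaces: one round with polynomially many clients suffices exactly when no irreducible factor has rank two or more.

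## 1 Introduction

Local differential privacy (LDP) models learning from clients who do not trust the server [14]. Its basic task is mean estimation. Each of $n$ clients holds an independent sample from a law $P$ on a ball of radius $R$, and the server must solve

$$\min_{x\in\mathbb R^d}\ \tfrac12\,\mathbb E_{Y\sim P}\|x-Y\|^2. \tag{1}$$

For accuracy $\alpha$ and privacy level $\varepsilon\le1$, this takes $\Theta(dR^2/(\alpha^2\varepsilon^2))$ clients [5]. One round is enough, because the server can average unbiased noisy copies of the data. This matters in practice, where every additional round means waiting for remote devices [22].

In this paper the data lie on a Hadamard manifold $\mathcal M$, and the target is the Fréchet mean

$$\mu=\arg\min_{x\in\mathcal M}F(x),\qquad F(x):=\tfrac12\,\mathbb E_{Y\sim P}\operatorname{dist}^2(x,Y). \tag{2}$$

Noisy data can still be averaged in a tangent space. However, the base point at which this is guaranteed to give the right answer is the unknown $\mu$. We ask how many clients (2) requires, and how that number depends on the number of rounds.

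One example is hyperbolic space $\mathbb H^d$. Another is the manifold $\mathcal P_m$ of $m\times m$ positive definite matrices, with

$$\operatorname{dist}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F. \tag{3}$$

For $m=3$, (2) is a standard way to average diffusion tensors [20]. Here $R$ is of the order of the logarithm of the range of the eigenvalues.

### 1.1 Main Contributions

1. We give a protocol for every $d$-dimensional Hadamard manifold with curvature at least $-1$. It uses $O(dR^2(1+\alpha)/(\alpha^2\varepsilon^2))$ clients, one bit per client, and $O(R\log(R/\alpha))$ rounds. The number of clients is optimal on every such manifold when $\alpha\le1$, and on $\mathbb H^d$ for larger $\alpha$ too.
2. We show that on $\mathcal P_m$, $m\ge3$, every $k$-round protocol needs $\Omega(e^{R/(8k)}/(k\varepsilon^2))$ clients, even for accuracy $R/8$. For fixed $m$, we give a protocol that matches the order of the exponent.
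3. We show that the one-round complexity on $\mathbb H^d$ is $\Theta(dR^3/(\alpha^2\varepsilon^2))$.
4. We prove a dichotomy for nonpositively curved symmetric spaces. With polynomially many clients, either one round suffices or $\Theta(R/\log R)$ rounds are needed. The ranks of the irreducible factors decide which case holds.

All lower bounds allow full interaction, in which a client may speak in every round.

### 1.2 Related Work

**Privacy on manifolds.** Private Fréchet means with a trusted curator were studied in [21], and private Riemannian optimization in [9, 10]. The local model is named as a remaining challenge in [11]. The closest work to ours is [1], which develops locally private inference for Riemannian stochastic optimization and covers Fréchet means on Hadamard manifolds. Applying the stochastic gradient analysis of [24] to privatized gradients gives $O(dR^3/(\alpha^2\varepsilon^2))$ clients, with one round per client. We are not aware of earlier lower bounds for (2) in the local model that reflect curvature or the number of rounds.

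**Interaction in local privacy.** Interactive and one-round protocols were first separated by a masked parity problem [14]. The question for convex learning was raised in [22], and exponential one-round lower bounds in high dimension were proved in [2, 3]. Full and sequential interaction were separated in [12, 13]. Our separation concerns a mean, holds in a fixed dimension, and gives a tradeoff over the number of rounds.

**Harmonic analysis.** Our one-round protocols are factorization mechanisms in the sense of [6]. The factorizations use the negative type of $\log\cosh\operatorname{dist}$ [7] and ideas from the theory of weak amenability [4, 19]. Our round lower bound uses the velocity averaging argument of [8]. Its one-round case is related to the smoothing by circle averages behind Lafforgue's strong property (T) [15]. We prove the estimates we need directly.

## 2 Preliminaries on Fréchet Means and Local Privacy

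A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its exponential maps $\operatorname{Exp}_x$ are diffeomorphisms, with inverses $\operatorname{Log}_x$. The curvature of $\mathbb H^d$ ($d\ge2$) is $-1$, and that of $\mathcal P_m$ lies in $[-1/2,0]$. We fix a public point $o$ and write $|x|=\operatorname{dist}(o,x)$ and $\mathcal B=\{x:|x|\le R\}$. Further standard facts are collected in Appendix A.

**Definition 1 (Protocol).** Client $i$ holds $Y_i\in\mathcal B$, and all parties share public randomness. In round $t=1,\dots,k$, client $i$ sends a finite, possibly empty, string $z_{i,t}$ with probability $q_{i,t}(z_{i,t}\mid Y_i,\tau_{t-1})$. Here $\tau_{t-1}$ is the transcript of the earlier rounds. The server computes $\hat\mu$ from $\tau_k$ and the public randomness.

**Definition 2 (Local privacy).** Let $w_{i,t}(y)=\prod_{s\le t}q_{i,s}(z_{i,s}\mid y,\tau_{s-1})$. The protocol is $\varepsilon$-LDP if $w_{i,t}(y)\le e^\varepsilon w_{i,t}(y')$ for all $i,t,y,y'$, every value of the public randomness, and every transcript that can occur.

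This is the usual requirement that the transcript be $\varepsilon$-differentially private in each client's datum.

**Definition 3 (Sample complexity).** Let $n_k$ be the least $n$ for which some $k$-round $\varepsilon$-LDP protocol satisfies $\Pr[\operatorname{dist}(\hat\mu,\mu)\le\alpha]\ge2/3$ for i.i.d. data from every law $P$ on $\mathcal B$. Let $n_\infty=\min_k n_k$.

## 3 The Private Tangent Mean Algorithm

All our protocols use a Gaussian, one-bit form of the randomizer of [5]. A client holds $v\in\mathbb R^D$ with $\|v\|\le1$, and $g\sim N(0,I_D)$ is a fresh public vector. The client sends $s\in\{\pm1\}$ and the server forms $Z$, where

$$\mathbb E[s\mid g,v]=\tanh(\varepsilon/2)\,\|v\|\operatorname{sign}\langle g,v\rangle,\qquad Z=\frac{\sqrt{\pi/2}}{\tanh(\varepsilon/2)}\,s\,g. \tag{4}$$

**Lemma 1.** For $\varepsilon\le1$, the bit $s$ is $\varepsilon$-LDP, $\mathbb E[Z\mid v]=v$, and $\mathbb E\|Z\|^2\le8D/\varepsilon^2$. For each fixed $a$, the sub-Gaussian norm of $\langle a,Z\rangle$ is $O(\|a\|/\varepsilon)$, independently of $D$.

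The server aggregates the privatized vectors by the damped tangent space mean of Li and Ma [16]. We write $\Pi$ for the nearest-point projection onto $\mathcal B$.

> **Algorithm 1: Private tangent mean**
>
> **Input:** step size $\beta$, batch sizes $m_0,\dots,m_{T-1}$, and $x_0=o$.
>
> For $t=0,\dots,T-1$:
> 1. The server sends $x_t$ to $m_t$ new clients.
> 2. Each of them applies (4) to $\operatorname{Log}_{x_t}(Y_i)/(2R)\in T_{x_t}\mathcal M$.
> 3. The server sets $V_t=\frac{2R}{m_t}\sum_iZ_i$ and $x_{t+1}=\Pi(\operatorname{Exp}_{x_t}(\beta V_t))$.
>
> **Output:** $x_T$.

## 4 Complexity analysis

We use the following assumption throughout. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Assumption 1.** $\mathcal M$ is a $d$-dimensional Hadamard manifold with curvature at least $-1$. Moreover, $R\ge1$, $0<\alpha\le R/8$ and $0<\varepsilon\le1$.

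Theorem 1 treats unrestricted interaction, Theorems 2 and 3 treat a limited number of rounds, and Theorem 4 gives the classification. The proofs are in Appendix B.

**Theorem 1 (Unrestricted interaction).** With suitable parameters, Algorithm 1 reaches accuracy $\alpha$ in $T\le CR\log(R/\alpha)$ rounds and shows that

$$n_\infty\le C\,\frac{dR^2(1+\alpha)}{\alpha^2\varepsilon^2}.$$

Conversely, $n_\infty\ge c\,dR^2/(\alpha^2\varepsilon^2)$ on every $\mathcal M$, and $n_\infty\ge c\,dR^2(1+\alpha)/(\alpha^2\varepsilon^2)$ on $\mathbb H^d$.

**Theorem 2 (Positive definite matrices, $k$ rounds).** On $\mathcal P_m$ with $m\ge3$, for every $k\ge1$,

$$\frac{c\,e^{R/(8k)}}{k\,\varepsilon^2}\ \le\ n_k\ \le\ \Big(\frac{kR}{\alpha}\Big)^{Cd}\,\frac{e^{6dR/k}}{\varepsilon^2}.$$

The upper bound holds on every $\mathcal M$.

**Remark 1.** Fix $m\ge3$, $\alpha$ and $\varepsilon$. Then $n_k$ is polynomial in $R$ if and only if $k=\Omega(R/\log R)$. So Algorithm 1 uses the optimal number of clients up to a constant. Its number of rounds is within a factor $O(\log^2R)$ of the best possible with polynomially many clients.

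In the hard instances, each matrix has one large eigenvalue, and its eigenvector lies in a hidden plane. The mean determines this plane to precision $e^{-\Omega(R)}$. One round reveals only $O(\log(nk))$ further digits of the plane.

**Theorem 3 (Hyperbolic space, one round).** On $\mathbb H^d$,

$$c\,\frac{dR^3}{\alpha^2\varepsilon^2}\ \le\ n_1\ \le\ C\,\frac{dR^3}{\alpha^2\varepsilon^2}.$$

Interaction on $\mathbb H^d$ therefore saves a factor of order exactly $R/(1+\alpha)$.

A symmetric Hadamard manifold is a product of a Euclidean space and irreducible symmetric spaces of noncompact type. The rank of a factor is the largest dimension of a flat in it.

**Theorem 4 (Symmetric spaces).** Let $\mathcal M$ be a symmetric space. The following hold with constants depending on $\mathcal M$.

(a) If all irreducible factors of noncompact type have rank one, then $n_1\le(R/\alpha)^C/\varepsilon^2$ for $\alpha\le1$.

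(b) Otherwise, $n_k\ge c\,e^{cR/k}/(k\varepsilon^2)$ for every $k\ge1$.

**Remark 2.** The space $\mathcal P_2$ falls under (a), so $3$ is the smallest matrix size at which interaction is needed. The upper bounds in Theorems 2–4 concern clients and rounds only. Unlike Algorithm 1, their protocols search over nets that can be exponentially large.

## 5 Conclusions

We determined the sample complexity of locally private Fréchet means on hyperbolic space, with and without interaction. We also identified the nonpositively curved symmetric spaces on which many rounds are unavoidable. On those spaces, repeated tangent space averaging is nearly optimal in both clients and rounds. The sharp constant in the exponent of Theorem 2, and a computationally efficient protocol for Theorem 3, remain open.

## A Detailed Preliminary Results

**Convexity.** The function $F$ is geodesically $1$-strongly convex, and $\operatorname{grad}F(x)=-\mathbb E\operatorname{Log}_xY$. In particular, $F$ is $2R$-Lipschitz on $\mathcal B$. With $\Delta(x)=F(x)-F(\mu)$ and $D=\operatorname{dist}(x,\mu)$, strong convexity gives

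$$\Delta(x)\ge\tfrac12D^2,\qquad\|\operatorname{grad}F(x)\|^2\ge2\Delta(x),\qquad\langle\operatorname{grad}F(x),-\operatorname{Log}_x\mu\rangle\ge D^2. \tag{5}$$

Projection onto a closed convex set is nonexpansive, so $\mu$ lies in every closed convex set that supports $P$. Means commute with isometries. The means of two jointly distributed points $Y,Y'$ are at distance at most $\mathbb E\operatorname{dist}(Y,Y')$ [23].

**Comparison.** The triangle comparison inequality of [24], together with $t\coth t\le1+t$, gives for all $x,y$ and $v\in T_x\mathcal M$

$$\operatorname{dist}^2(\operatorname{Exp}_xv,y)\le\operatorname{dist}^2(x,y)-2\langle v,\operatorname{Log}_xy\rangle+(1+\operatorname{dist}(x,y))\|v\|^2. \tag{6}$$

Hessian comparison gives $\operatorname{Hess}\cosh\operatorname{dist}(\cdot,y)\preceq\cosh\operatorname{dist}(\cdot,y)\,I$, and hence $\operatorname{Hess}\log\cosh\operatorname{dist}(\cdot,y)\preceq I$. By volume comparison, an $\eta$-separated subset of a ball of radius $r$ has size at most

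$$(1+2r/\eta)^d\,e^{d(r+\eta/2)}. \tag{7}$$

An *$\eta$-net* means a maximal $\eta$-separated subset.

**Fano's inequality.** If an event has probability at least $2/3$ under $\mathbb P$ and at most $\pi_0\le1/4$ under $\mathbb Q$, then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac23\log(1/\pi_0)-\log2\ge\tfrac16\log(1/\pi_0). \tag{8}$$

When bounding a divergence from above, we fix the public randomness and average over it afterwards.

## B Proofs

*Proof of Lemma 1.* Each value of $s$ has probability between $(1-\tanh(\varepsilon/2))/2$ and $(1+\tanh(\varepsilon/2))/2$. The ratio of these numbers is $e^\varepsilon$. Unbiasedness follows from $\|v\|\,\mathbb E[g\operatorname{sign}\langle g,v\rangle]=\sqrt{2/\pi}\,v$. The remaining claims follow from $|s|=1$ and $\tanh(\varepsilon/2)\ge0.46\,\varepsilon$. ∎

### B.1 Proof of Theorem 1

*Upper bound.* Let $\beta=1/(2+4R)$ and $\sigma^2=32dR^2/\varepsilon^2$. We use the potential

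$$\Psi=h+\beta\Delta,\qquad h(x)=\log\cosh\operatorname{dist}(x,\mu).$$

Condition on $x_t$, and put $G=\operatorname{grad}F(x_t)$ and $D=\operatorname{dist}(x_t,\mu)$. Lemma 1 gives $\mathbb EV_t=-G$ and $\mathbb E\|V_t\|^2\le\|G\|^2+\sigma^2/m_t$. By (5), $\langle\operatorname{grad}h,G\rangle\ge D\tanh D\ge h(x_t)$.

The projection $\Pi$ increases neither $h$ nor $F$. The Hessian bound and (6) therefore give

$$\mathbb Eh(x_{t+1})\le(1-\beta)h(x_t)+\tfrac{\beta^2}2\mathbb E\|V_t\|^2,$$

$$\mathbb E\Delta(x_{t+1})\le\Delta(x_t)-\beta\|G\|^2+\tfrac\beta4\mathbb E\|V_t\|^2.$$

Combining these and using $\|G\|^2\ge2\Delta(x_t)$,

$$\mathbb E\Psi(x_{t+1})\le\Psi(x_t)-\beta h(x_t)-\tfrac{\beta^2}4\|G\|^2+\frac{\beta^2\sigma^2}{m_t}\le\Big(1-\frac\beta2\Big)\Psi(x_t)+\frac{\beta^2\sigma^2}{m_t}.$$

Also $\Psi(o)\le R+\beta R^2/2\le2R$. Choose

$$\eta=\frac{\alpha^2}{12(1+\alpha)},\qquad T=\Big\lceil\frac2\beta\log\frac{2R}\eta\Big\rceil,\qquad m_t=\Big\lceil\frac{4\beta\sigma^2}\eta\Big(1-\frac\beta4\Big)^{T-1-t}\Big\rceil.$$

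Since $1-\beta/2\le(1-\beta/4)^2$, unrolling the recursion gives $\mathbb E\Psi(x_T)\le2\eta$. Since $\log\cosh\alpha\ge\alpha^2/(2+2\alpha)=6\eta$, Markov's inequality bounds the failure probability by $1/3$. Finally, $T\le CR\log(R/\alpha)$ and $\sum_tm_t\le T+16\sigma^2/\eta\le C\sigma^2/\eta$.

*Lower bound.* Let $\mathcal N$ be a largest subset of $\{|x|\le8\alpha\}$ whose pairwise distances exceed $2\alpha$. Since $\operatorname{Exp}_o$ does not decrease distances, $|\mathcal N|\ge4^d$. On $\mathbb H^d$ we also have

$$|\mathcal N|\ge\frac{\int_0^{8\alpha}\sinh^{d-1}t\,dt}{\int_0^{2\alpha}\sinh^{d-1}t\,dt}\ge e^{6\alpha(d-1)}.$$

Put $p=8\alpha/R$. For $x\in\mathcal N$, let $y_x=\operatorname{Exp}_o(p^{-1}\operatorname{Log}_ox)\in\mathcal B$. The law $P_x=(1-p)\delta_o+p\delta_{y_x}$ has mean $x$.

The likelihood ratio of a transcript under $P_x$ and under $\delta_o$ is $\prod_i(1+\xi_i)$, where

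$$\xi_i=p\big(w_{i,k}(y_x)/w_{i,k}(o)-1\big),\qquad|\xi_i|\le2p\varepsilon.$$

Let $\mathbb E'$ denote expectation when client $i$ holds $o$ and all others sample from $P_x$. Then $\mathbb E'\xi_i=0$, so

$$\mathbb E_{P_x}\log(1+\xi_i)=\mathbb E'[(1+\xi_i)\log(1+\xi_i)]\le\mathbb E'\xi_i^2\le4p^2\varepsilon^2.$$

The divergence between the two transcript laws is thus at most $4np^2\varepsilon^2$.

Draw $x$ uniformly from $\mathcal N$. A transcript generated under $\delta_o$ locates $x$ within $\alpha$ with probability at most $1/|\mathcal N|$. By (8), $4np^2\varepsilon^2\ge\frac16\log|\mathcal N|$, which gives both lower bounds. ∎

### B.2 Proof of Theorem 2

We first study an auxiliary estimation problem, which we use again for Theorem 4. Let $\nu\in\{2,3\}$, and let $\phi$ be uniform on $[0,\pi)$. Let $M_\phi:\mathbb R^\nu\to\mathbb R^{\nu-1}$ be linear, and let $e_\phi\in\ker M_\phi$ satisfy $\|e_\phi\|\le1$. Both are continuous in $\phi$. Suppose that for some $\gamma\in(0,1]$,

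$$\mathbb E_\phi\big(1+\langle\xi,e_\phi\rangle^2\big)^{-1}\le C\|\xi\|^{-\gamma}\qquad\text{for all }\xi\ne0. \tag{9}$$

A parameter $\theta$ is drawn uniformly from $[0,1)^\nu$. The clients receive i.i.d. samples from the law $P_\theta$ of $(\phi,M_\phi\theta)$.

Fix an integer $b\ge2$. Let $Q_t$ be the grid cube of side $b^{-t}$ containing $\theta$, and let $P^t$ be the average of $P_{\theta'}$ over $\theta'\in Q_t$. We write $P[h]=\int h\,dP$.

**Lemma 2.** For every $t\ge1$, every value of $Q_{t-1}$, and every measurable $h$ with $|h|\le1$,

$$\mathbb E\big[(P_\theta[h]-P^t[h])^2\mid Q_{t-1}\big]\le Cb^{-\gamma}.$$

*Proof.* Write $Q_{t-1}=\theta_0+b^{1-t}[0,1)^\nu$. Fix a smooth, compactly supported $\chi$ that equals $1$ on $[0,1]^\nu$. For $u\in\mathbb R^\nu$, set

$$f_\phi(u)=\chi(u)\,h\big(\phi,M_\phi(\theta_0+b^{1-t}u)\big),\qquad f=\mathbb E_\phi f_\phi.$$

The second factor of $f_\phi$ is constant along $e_\phi$. Hence $f_\phi$ and its weak derivative along $e_\phi$ have bounded $L^2$ norms. That is, $\int(1+\langle\xi,e_\phi\rangle^2)|\hat f_\phi(\xi)|^2d\xi\le C$. By Cauchy–Schwarz and (9),

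$$|\hat f(\xi)|^2\le C\|\xi\|^{-\gamma}\,\mathbb E_\phi\big[(1+\langle\xi,e_\phi\rangle^2)|\hat f_\phi(\xi)|^2\big].$$

Thus $\int\|\xi\|^\gamma|\hat f|^2\le C$. Since $|e^{is}-1|^2\le4|s|^\gamma$, Plancherel's theorem gives $\|f(\cdot+v)-f\|_2^2\le C\|v\|^\gamma$.

The quantity in the lemma equals $\frac12\mathbb E(f(u)-f(u'))^2$. Here $u$ is uniform on $[0,1)^\nu$, and $u'$ is resampled uniformly in the same cube of side $1/b$. This is at most

$$\tfrac12b^\nu\int_{[-1/b,1/b]^\nu}\|f(\cdot+v)-f\|_2^2\,dv\le Cb^{-\gamma}.\qquad∎$$

**Lemma 3.** Suppose a $k$-round $\varepsilon$-LDP protocol outputs $\hat\theta$ with $\Pr[\|\hat\theta-\theta\|\le\delta]\ge2/3$. If $b^k\delta\le1/4$, then $nk\varepsilon^2\ge cb^\gamma$.

*Proof.* Let $\mathbb P$ be the joint law of $\theta$ and the transcript. Given $\theta$ and $\tau_{t-1}$, the clients' data remain independent. Client $i$ then sends $z$ with probability

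$$P_\theta[wq_z]/P_\theta[w],\qquad\text{where }w=w_{i,t-1},\quad q_z=q_{i,t}(z\mid\cdot\,,\tau_{t-1}).$$

Define a second law $\mathbb Q$ by replacing $P_\theta$ with $P^t$ in this formula in each round $t$. Under $\mathbb Q$, the transcript $\tau_t$ depends on $\theta$ only through $Q_t$. So $\theta$ is uniform on $Q_t$ given $(\tau_t,Q_t)$. In particular,

$$\mathbb Q[\|\hat\theta-\theta\|\le\delta]\le(2\delta b^k)^\nu\le1/4.$$

Pinsker's inequality now gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge1/3$.

We bound this divergence from above by the chain rule, whose expectations are taken under $\mathbb Q$. Fix $i$, $t$, $\tau_{t-1}$ and $Q_{t-1}$. Rescale $w$ so that $1\le w\le e$, and fix an input $y_0$. For each possible message $z$, privacy lets us write

$$q_z=q_z(y_0)(1+h_z),\qquad e^{-2\varepsilon}\le1+h_z\le e^{2\varepsilon}.$$

In particular, $|h_z|\le7\varepsilon$. Both laws give $z$ probability at least $e^{-2}q_z(y_0)$. The two probabilities differ by at most

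$$q_z(y_0)\Big(\big|(P_\theta-P^t)[wh_z]\big|+7\varepsilon\big|(P_\theta-P^t)[w]\big|\Big).$$

Under our conditioning, $w$ and $h_z$ are fixed and $\theta$ is uniform on $Q_{t-1}$. By Lemma 2, the expected $\chi^2$-divergence of the two message laws is at most

$$C\varepsilon^2b^{-\gamma}\sum_zq_z(y_0)=C\varepsilon^2b^{-\gamma}.$$

Using $\mathrm{KL}\le\chi^2$ and summing over $i$ and $t$, we get $\mathrm{KL}(\mathbb Q\|\mathbb P)\le Cnk\varepsilon^2b^{-\gamma}$. ∎

*Lower bound of Theorem 2.* Let $b=\lfloor e^{R/(8k)}/68\rfloor$. If $b<2$, the claim follows from Theorem 1, so assume $b\ge2$. We construct the instance in $\mathcal P_3$. This is a closed convex subset of $\mathcal P_m$ via $X\mapsto X\oplus I$.

Take $\nu=2$, $\omega=(\cos\phi,\sin\phi)$, $M_\phi\theta=\langle\omega,\theta\rangle$ and $e_\phi=\omega^\perp$. The left side of (9) equals $(1+\|\xi\|^2)^{-1/2}$, so (9) holds with $\gamma=1$.

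Let $\lambda=(e^R/3)^{1/2}$. Each client converts its sample into the matrix

$$Y=I+(\lambda^2-1)vv^\top,\qquad v=(\omega,\langle\omega,\theta\rangle)\in\mathbb R^3.$$

Inputs that cannot occur are mapped to $I$. Since $\|v\|^2\le3$, we have $\operatorname{dist}(I,Y)\le R$. By homogeneity we may assume $o=I$.

We now locate the mean $\mu_\theta$ of $Y$. For $\theta=0$, write $Y_0$ for the matrix above. Its law is invariant under conjugation by $O(2)\times O(1)$, so its mean has the form $\operatorname{diag}(s,s,t)$. The squared distance from this matrix to any value of $Y_0$ is

$$(2\log\lambda-\log s)^2+\log^2s+\log^2t.$$

Hence $\mu_0=\operatorname{diag}(\lambda,\lambda,1)$.

For general $\theta$, let

$$S_\theta=\begin{pmatrix}I_2&0\\\theta^\top&1\end{pmatrix},\qquad A_\theta=S_\theta\mu_0S_\theta^\top.$$

Congruences are isometries, so $A_\theta$ is the mean of

$$Y'=S_\theta Y_0S_\theta^\top=S_\theta S_\theta^\top+(\lambda^2-1)vv^\top.$$

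The eigenvalues of $S_\theta S_\theta^\top$ lie in $[1/4,4]$, so $Y/4\preceq Y'\preceq4Y$. It follows that $\operatorname{dist}(Y,Y')\le\sqrt3\log4$, and therefore $\operatorname{dist}(\mu_\theta,A_\theta)<5/2$.

For $a=(-\theta,1)$, we have $a^\top A_\theta a=1$ and $a^\top A_{\theta'}a=1+\lambda\|\theta-\theta'\|^2$. Consequently,

$$\operatorname{dist}(A_\theta,A_{\theta'})\ge\log\big(1+\lambda\|\theta-\theta'\|^2\big).$$

Let $\hat\theta\in[0,1]^2$ minimize $\operatorname{dist}(\hat\mu,A_{\hat\theta})$. If $\operatorname{dist}(\hat\mu,\mu_\theta)\le R/8$, then $\operatorname{dist}(A_\theta,A_{\hat\theta})\le R/4+5$. This implies $\|\hat\theta-\theta\|\le\delta:=17e^{-R/8}$. Since $b^k\delta\le1/4$, Lemma 3 gives $nk\varepsilon^2\ge cb$, as required.

*Upper bound of Theorem 2.* Put $r=2R/k$, $\delta=\alpha^2/(2k^2)$, $\eta=\delta/(4R)$ and $x_0=o$. Given $x_t$, the server takes an $\eta$-net of

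$$\mathcal B_t=\{x\in\mathcal B:\operatorname{dist}(x,x_t)\le r\}.$$

By (7), the net has at most $K=(33kR^2/\alpha^2)^de^{3dR/k}$ points.

To each net point $x$, assign $\lceil CkKR^4/(\delta^2\varepsilon^2)\rceil$ new clients. They apply (4) to the scalar $\operatorname{dist}^2(x,Y_i)/(4R^2)$, which gives an unbiased estimate of $F(x)$ after rescaling. By Chebyshev's inequality, with probability at least $2/3$, all estimates in all $k$ rounds have error at most $\delta/4$.

Let $x_{t+1}$ be the net point with the least estimate. On this event, $F(x_{t+1})\le\min_{\mathcal B_t}F+\delta$.

Let $s_t=\sqrt{2\Delta(x_t)}$, so that $s_0\le R$ and $\operatorname{dist}(x_t,\mu)\le s_t$. If $\mu\in\mathcal B_t$, then $s_{t+1}^2\le2\delta$. Otherwise, convexity along the geodesic to $\mu$ gives

$$s_{t+1}^2\le(1-r/s_t)s_t^2+2\delta\le(s_t-r/2)^2+2\delta.$$

In both cases, $s_{t+1}\le(s_t-R/k)_++\alpha/k$. Hence $\operatorname{dist}(x_k,\mu)\le s_k\le\alpha$. The number of clients is at most $Ck^6K^2R^4/(\alpha^4\varepsilon^2)$, which is within the stated bound. ∎

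### B.3 Proof of Theorem 3

The upper bound needs a factorization of the squared distance. Write $\varpi(\delta)=\min\{\delta,\sqrt\delta\}$.

**Lemma 4.** On $\mathbb H^d$, there are maps $A,\Phi$ from $\mathcal B$ to a real Hilbert space such that

$$\tfrac12\operatorname{dist}^2(x,y)=\langle A(x),\Phi(y)\rangle,\qquad\|\Phi(y)\|\le1,$$

$$\|A(x)-A(x')\|\le CR^{3/2}\,\varpi(\operatorname{dist}(x,x')).$$

*Proof.* Let $u_x\in\mathbb R^d$ be the Klein coordinate of $x$ centered at $o$. Then $\|u_x\|=\tanh|x|$ and

$$\cosh\operatorname{dist}(x,y)=\cosh|x|\,\cosh|y|\,(1-\langle u_x,u_y\rangle). \tag{10}$$

Put $\psi=\log\cosh\operatorname{dist}(x,y)$ and $\delta=\operatorname{dist}(x,x')$.

*Splitting the kernel.* The function $\operatorname{arccosh}^2$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. Also, $\operatorname{arccosh}w=\log(2w)+O(|w|^{-2})$ as $|w|\to\infty$ with $|\arg w|\le2$. So

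$$g(z)=e^z\big(\operatorname{arccosh}^2(e^z)-(z+\log2)^2\big)$$

is holomorphic near the strip $|\operatorname{Im}z|\le2$. In that strip, $|g(z)|\le C(1+|z|)^2e^{-|\operatorname{Re}z|}$. Fourier inversion and a contour shift give $g(\psi)=\int m(t)e^{-it\psi}dt$ with $|m(t)|\le Ce^{-2|t|}$. Therefore

$$\operatorname{dist}^2(x,y)=(\psi+\log2)^2+\int_{\mathbb R}m(t)\,e^{-(1+it)\psi}\,dt. \tag{11}$$

*The first term.* Let $f(x)=\bigoplus_{j\ge1}u_x^{\otimes j}/\sqrt{2j}$. Expanding the logarithm in (10) gives $\psi=\|f(x)-f(y)\|^2$. In particular, $\|f(x)\|^2=\log\cosh|x|\le R$ and $\|f(x)-f(x')\|\le\varpi(\delta)$. Thus $\psi+\log2=\langle A_1(x),\Phi_1(y)\rangle$, where

$$A_1(x)=\Big(\frac{\log(2\cosh|x|)}{\sqrt R},\ \sqrt R,\ -2f(x)\Big),\qquad\Phi_1(y)=\Big(\sqrt R,\ \frac{\log\cosh|y|}{\sqrt R},\ f(y)\Big).$$

Both vectors have norm at most $C\sqrt R$. Since $\delta\le2R$ and $R\ge1$, the increments of $A_1$ are at most $\delta/\sqrt R+2\varpi(\delta)\le C\varpi(\delta)$.

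The first term of (11) is $\langle RA_1^{\otimes2}(x),R^{-1}\Phi_1^{\otimes2}(y)\rangle$. The right vector has norm at most $C$, and the left one has increments at most $CR^{3/2}\varpi(\delta)$.

*The second term.* Let $E(x)=(\cosh|x|)^{-1}\bigoplus_{j\ge0}u_x^{\otimes j}$. By (10), these are unit vectors with

$$\|E(x)-E(x')\|^2=2-2/\cosh\delta\le\delta^2.$$

For $|w|<1$ we have $(1-w)^{-1-it}=\sum_jc_j(t)w^j$, where $c_j(t)=\prod_{l=1}^j(1+it/l)$. These coefficients satisfy

$$|c_j(t)|^2\le\frac{\sinh(\pi t)}{\pi t}\le e^{\pi|t|}.$$

Let $D_t$ multiply the $j$-th summand by $c_j(t)$. Define functions of $t\in\mathbb R$ by

$$A_2(x)(t)=e^{-|t|/4}(\cosh|x|)^{-it}E(x),\qquad\Phi_2(y)(t)=e^{|t|/4}m(t)(\cosh|y|)^{-it}D_tE(y).$$

By (10), the integral of their bilinear pairing is the second term of (11). This term is real, so it equals the real $L^2$ inner product of $A_2(x)$ and $\overline{\Phi_2(y)}$.

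We have $\|\Phi_2(y)\|\le C$, because $1/4+\pi/2<2$. Moreover,

$$\|A_2(x)(t)-A_2(x')(t)\|\le e^{-|t|/4}\min\{2,(1+|t|)\delta\},$$

so the increments of $A_2$ are at most $C\varpi(\delta)$. Take the direct sum of the two factorizations and rescale by a constant. ∎

*Upper bound of Theorem 3.* Let $\mathcal N$ be an $\alpha^2/(16R)$-net of $\mathcal B$. Each client applies (4) to the projection of $\Phi(Y_i)$ onto the finite-dimensional span of $A(\mathcal N)$. The server outputs a minimizer over $\mathcal N$ of

$$\hat F(x)=\Big\langle A(x),\frac1n\sum_iZ_i\Big\rangle.$$

By Lemmas 1 and 4, the process $W=\hat F-F$ is centered on $\mathcal N$. Its increments have sub-Gaussian norm at most $C\sigma\varpi(\operatorname{dist}(x,x'))$, where $\sigma=R^{3/2}/(\varepsilon\sqrt n)$.

Let $\mathcal N_r$ consist of the net points within distance $r$ of $\mu$. Chaining at the scales $2^{-l}r$, with the entropy bound (7), gives

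$$\mathbb E\max_{x,x'\in\mathcal N_r}|W(x)-W(x')|\le C\sigma\sum_{l\ge0}\varpi(2^{-l}r)\sqrt{d(1+l+r)}\le C\sigma r\sqrt d.$$

The last step uses $\varpi(2^{-l}r)\le2^{-l/2}\varpi(r)$ and $\varpi(r)\sqrt{1+r}\le\sqrt2\,r$.

The net point $x^*$ nearest to $\mu$ has $\Delta(x^*)\le\alpha^2/8$. Suppose $\operatorname{dist}(\hat\mu,\mu)\in(r/2,r]$, where $r=2^j\alpha$ and $j\ge1$. Then (5) gives

$$W(x^*)-W(\hat\mu)\ge F(\hat\mu)-F(x^*)\ge3r^2/32.$$

By Markov's inequality, this has probability at most $C\sigma\sqrt d/r$. Summing over $j$ bounds the failure probability by $C\sigma\sqrt d/\alpha$. This is at most $1/3$ once $n\ge CdR^3/(\alpha^2\varepsilon^2)$.

*Lower bound of Theorem 3.* Let $s=64\alpha$ and $L=s+12$. If $R<2L$, then $R\le128(1+\alpha)$ and Theorem 1 gives the claim. So assume $J=\lfloor R/L\rfloor\ge2$.

We first prove a drift estimate. Suppose $\operatorname{dist}(z,x)=a$, and $Y$ is uniform on the sphere of radius $r$ about $x$. Then

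$$\mathbb E\operatorname{dist}(z,Y)\ge a+r-3. \tag{12}$$

Indeed, let $\vartheta$ be the angle at $x$. The law of cosines gives $e^{\operatorname{dist}(z,Y)}\ge\frac12e^{a+r}\sin^2(\vartheta/2)$. The symmetry $\vartheta\leftrightarrow\pi-\vartheta$ gives $\mathbb E\log\sin^2(\vartheta/2)=\mathbb E\log\sin\vartheta-\log2$. Finally, $\mathbb E\log\sin\vartheta\ge-\log2$: equality holds for $d=2$, and weighting by $\sin^{d-2}\vartheta$ can only increase the expectation. This proves (12).

Let $x_0=o,x_1,\dots,x_J$ be the random walk with steps of length $L$ in uniform directions. It stays in $\mathcal B$. For $1\le j\le J/2$, consider the random instance

$$P=(1-p_j)\,\delta_{x_{j-1}}+p_j\operatorname{Law}(x_J\mid x_j),$$

with $p_j$ chosen below. Let $\Gamma$ be the unit-speed geodesic with $\Gamma(0)=x_{j-1}$ and $\Gamma(L)=x_j$. The law $P$ is invariant under the isometries that fix $\Gamma$ pointwise, so its mean lies on $\Gamma$.

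The convex function $G(t)=\frac12\mathbb E[\operatorname{dist}^2(\Gamma(t),x_J)\mid x_{j-1},x_j]$ depends only on $j$, and not on the walk. Let $\rho=\operatorname{dist}(x_j,x_J)$. Applying (12) to each step gives

$$\mathbb E\rho\ge(J-j)(L-3)\ge3R/16.$$

Applying (12) conditionally on $\rho$ gives

$$G(s)-G(L)\ge\mathbb E\big[\rho\,(\operatorname{dist}(\Gamma(s),x_J)-\rho)\big]\ge9\,\mathbb E\rho.$$

By convexity, $-G'(s)\ge(G(s)-G(L))/12\ge R/8$. Choose

$$p_j=\frac{s}{s-G'(s)}\le\frac{8s}R.$$

Then $(1-p_j)s+p_jG'(s)=0$, so the mean of $P$ is exactly $\Gamma(s)$.

Now fix a client with channel $q$. Let $q_*(z)=\inf_yq(z\mid y)$ and $f_j(z)=\mathbb E[q(z\mid x_J)\mid x_j]$. In instance $j$, the client's message has law

$$(1-p_j)\,q(\cdot\mid x_{j-1})+p_jf_j.$$

Define a reference experiment by replacing $f_j$ with $f_{j-1}$ for every client. Let $\mathrm{KL}_j$ be the divergence of the true joint law of $(x_{j-1},x_j,\text{transcript})$ from the reference law. Using $\mathrm{KL}\le\chi^2$, each client contributes at most

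$$p_j^2\sum_z\frac{\mathbb E(f_j(z)-f_{j-1}(z))^2}{q_*(z)}.$$

For each $z$, the sequence $f_j(z)$ is a martingale with values in $[q_*(z),e^\varepsilon q_*(z)]$. Its squared increments have expected sum at most $4\varepsilon^2q_*(z)^2$. Since $\sum_zq_*(z)\le1$,

$$\sum_{j\le J/2}\mathrm{KL}_j\le Cn\varepsilon^2\alpha^2/R^2. \tag{13}$$

In the reference experiment, given $x_{j-1}$ and the transcript, $\Gamma(s)$ is uniform on a sphere of radius $s$. Two points of this sphere within distance $2\alpha$ subtend an angle $\vartheta$ with

$$\sin(\vartheta/2)\le\frac{\sinh\alpha}{\sinh64\alpha}\le\frac{e^{-32\alpha}}{32}.$$

A cap of angular radius $\vartheta\le\pi/2$ has normalized measure at most $\sin^{d-1}\vartheta$. So the reference experiment succeeds with probability at most $(e^{-32\alpha}/16)^{d-1}$. By (8), $\mathrm{KL}_j\ge d(1+\alpha)/6$.

There are at least $R/(4L)\ge cR/(1+\alpha)$ indices $j$. The left side of (13) is therefore at least $c\,dR$, which proves the claim. ∎

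### B.4 Proof of Theorem 4

Part (a) follows from a statement that does not need symmetry.

**Lemma 5.** Suppose the curvature lies in $[-1,-\kappa^2]$ with $\kappa>0$, and $\alpha\le1$. Then one round and $(R/\alpha)^C/\varepsilon^2$ clients give accuracy $\alpha$ with any fixed failure probability. The constant $C$ depends on $d$, $\kappa$ and that probability.

*Proof.* Let $x^t$ be the projection of $x$ onto the ball of radius $t$ about $o$. For $x,y\in\mathcal B$, define

$$G(t)=|x^t|+|y^t|-\operatorname{dist}(x^t,y^t),\qquad K_j(x,y)=G(j)-G(j-1).$$

Then

$$\operatorname{dist}(x,y)=|x|+|y|-\sum_{j=1}^{\lceil R\rceil}K_j(x,y).$$

We have $K_j(x,y)=K_j(x^j,y^j)\in[0,4]$, and $K_j$ is $4$-Lipschitz in each argument.

We claim that $K_j$ is small when $x^j$ and $y^j$ are far apart. Suppose $y^t\ne x^t$ and $y^t$ is still moving at time $t$, so that $|y^t|=t\ge|x^t|$. By first variation, this endpoint contributes $2\sin^2(\vartheta/2)$ to $G'(t)$, where $\vartheta$ is the angle at $y^t$ between $o$ and $x^t$.

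Put $a_1=|y^t|$, $a_2=\operatorname{dist}(x^t,y^t)$, $a_3=|x^t|$ and $s=(a_1+a_2+a_3)/2$. Angle comparison and the hyperbolic half-angle formula give

$$\sin^2\frac\vartheta2\le\frac{\sinh\kappa(s-a_1)\,\sinh\kappa(s-a_2)}{\sinh\kappa a_2\,\sinh\kappa a_1}\le e^{-\kappa(a_1+a_2-a_3)}\le e^{-\kappa a_2}.$$

The same bound holds for the other endpoint. Hence $K_j(x,y)\le4e^{-\kappa(\operatorname{dist}(x^j,y^j)-2)}$.

Let $\eta=c\alpha^2/R^2$ and $\ell=4+\kappa^{-1}\log(1/\eta)$. Take an $\eta$-net $\mathcal N$ of $\mathcal B$, with nearest-point map $\pi$. The bounds above show that $K_j(x,y)$ is within $8\eta$ of

$$K_j(\pi x^j,\pi y^j)\,\mathbf 1\{\operatorname{dist}(\pi x^j,\pi y^j)\le\ell\}.$$

This is the inner product in $\mathbb R^{\mathcal N}$ of the indicator of $\pi y^j$ with a vector depending only on $x$. By (7), that vector has at most $\eta^{-C}$ nonzero entries, each at most $4$.

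Summing over $j$ and including $|x|+|y|$ gives a factorization of $\operatorname{dist}(x,y)$ with error $O(R\eta)$. Taking tensor squares and rescaling, we obtain maps with

$$\big|\tfrac12\operatorname{dist}^2(x,y)-\langle A(x),\Phi(y)\rangle\big|\le CR^2\eta\le\frac{\alpha^2}{16},\qquad\|\Phi(y)\|\le1,\qquad\|A(x)\|\le(R/\alpha)^C.$$

The clients apply (4) to $\Phi(Y_i)$. By (7), $\log|\mathcal N|\le(R/\alpha)^C$. Lemma 1 and a union bound show that $(R/\alpha)^C/\varepsilon^2$ clients estimate $F$ within $\alpha^2/8$ on all of $\mathcal N$, with the required probability. The minimizer of the estimates has $\Delta\le\alpha^2/4+2R\eta\le\alpha^2/2$. By (5), it is within $\alpha$ of $\mu$. ∎

*Proof of (a).* The mean on a product is the tuple of the means on its factors. Divide the clients among the factors. Each rank-one factor has pinched negative curvature, so Lemma 5 applies to it. On the Euclidean factor, average the vectors given by (4). A union bound finishes the proof.

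*Proof of (b).* We use two structural facts. Every real simple Lie algebra of real rank at least two contains $\mathfrak{sl}_3(\mathbb R)$ or $\mathfrak{sp}_4(\mathbb R)$ [17, Proposition I.1.6.2]. A connected semisimple group of isometries of a symmetric space of noncompact type has a totally geodesic orbit [18].

Hence $\mathcal M$ contains a rescaled, totally geodesic copy of $SL_3(\mathbb R)/SO(3)$ or $Sp_4(\mathbb R)/U(2)$. By homogeneity, we may assume that the copy contains $o$. Projecting an estimate onto the copy does not increase its error, and rescaling changes $R$ by a constant factor. So it suffices to treat these two spaces at accuracy $R/8$. By Theorem 1, we may assume that $R/k$ is large.

The first space is the determinant-one factor of the product $\mathcal P_3=\mathbb R\times SL_3(\mathbb R)/SO(3)$. Project the instance of Section B.2 onto this factor. The projection is nonexpansive and commutes with means. It preserves the distances between the $A_\theta$, since they have equal determinants. The same proof therefore applies.

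The second space consists of the symplectic matrices in $\mathcal P_4$. Write $g\cdot X=gXg^\top$. Identify $\theta\in[0,1)^3$ with a symmetric $2\times2$ matrix, and take

$$M_\phi\theta=\theta\omega,\qquad e_\phi=\omega^\perp(\omega^\perp)^\top,\qquad\omega=(\cos\phi,\sin\phi).$$

Then $\langle\xi,e_\phi\rangle=a_0+a_1\cos(2\phi-\phi_0)$ with $|a_0|+|a_1|\ge c\|\xi\|$. It follows that $\Pr[|\langle\xi,e_\phi\rangle|\le t]\le C\sqrt{t/\|\xi\|}$. Integrating in $t$ gives (9) with $\gamma=1/2$.

Define $\Lambda$ by $1+5\Lambda=e^{R/4}$, and put

$$\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad S_\theta=\begin{pmatrix}I&0\\\theta&I\end{pmatrix},\qquad T_v=I+\Lambda vv^\top\Omega.$$

The matrices $S_\theta$ and $T_v$ are symplectic. A client forms $Y=T_v\cdot I$ with $v=(\omega,\theta\omega)$. Since $\|T_v^{\pm1}\|\le1+5\Lambda$, we have $\operatorname{dist}(I,Y)\le R$.

With $v_0=(\omega,0)$, we have $T_v=S_\theta T_{v_0}S_\theta^{-1}$. So $Y$ is at distance $\operatorname{dist}(S_\theta^{-1}\cdot I,I)\le C$ from $S_\theta\cdot(T_{v_0}\cdot I)$. Its mean is thus within $C$ of $A_\theta=S_\theta\cdot A_0$, where $A_0$ is the mean of $T_{v_0}\cdot I$.

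The law of $T_{v_0}\cdot I$ is invariant under $\operatorname{diag}(U,U)$ for $U\in O(2)$. Hence $A_0=W\otimes I_2$ for some $W\in\mathcal P_2$. In the basis given by $\omega$ and $\omega^\perp$,

$$A_0=W\oplus W,\qquad T_{v_0}\cdot I=N\oplus I_2,\qquad N=\begin{pmatrix}1+\Lambda^2&\Lambda\\\Lambda&1\end{pmatrix}.$$

So $W$ is the midpoint of $I$ and $N$, namely $N^{1/2}=(N+I)/\sqrt{4+\Lambda^2}$. In particular, $(W^{-1})_{22}=W_{11}\ge\Lambda$. With $e_1,e_2$ the standard basis of $\mathbb R^2$,

$$e^{\operatorname{dist}(A_\theta,A_{\theta'})/2}\ge\big\|A_0^{-1/2}S_{\theta'-\theta}A_0^{1/2}\big\|=\big\|I+(W^{-1/2}e_2e_1^\top W^{1/2})\otimes(\theta'-\theta)\big\|\ge\Lambda\|\theta'-\theta\|_{\rm op}-1.$$

As in Section B.2, an estimate of the mean within $R/8$ yields $\hat\theta$ with $\operatorname{dist}(A_\theta,A_{\hat\theta})\le R/4+C$. Hence $\|\hat\theta-\theta\|\le Ce^{-R/8}$. Lemma 3, with $b=\lfloor ce^{R/(8k)}\rfloor$ and $\gamma=1/2$, gives $nk\varepsilon^2\ge ce^{R/(16k)}$. ∎
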